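# Which Classes Can Be Learned from Adversarially Missing Label Information?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which hypothesis classes can be learned when the label information is chosen by an adversary who has seen the training set. We compare the learner with the smallest error that this information guarantees on the training set itself. For every class, the best achievable approximation factor is 1, or lies in $[5/4,3/2]$, or is infinite, and neither end of the interval can be improved. The factor is finite exactly when the class has uniform convergence, a property that supervised learning does not need. It is 1 exactly when the sets on which two hypotheses agree have finite VC dimension. Unlabeled examples that the labeler has not seen make the factor at most 4 for every PAC learnable class, so they strictly enlarge the set of learnable classes. For linear structured prediction with $d$ features and $k$ labels, the worst-case sample complexity of every constant factor is $\Theta(d\log k)$, while supervised learning needs only $O(d)$ examples.

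## 1 Introduction

A learner with partial label information has two tasks. It must decide how to label its training set, and it must carry that decision over to new examples. The second task becomes delicate when the information comes from someone who has inspected the whole data set. Such a labeler can offer alternatives that look plausible on the training examples and behave very differently elsewhere.

Syed and Taskar [1] introduced a framework for this situation. They bound the test error by the value of a minimax game played on the training set. Under three assumptions on the labeler, they prove a lower bound that matches up to a factor of 4. Their upper bound assumes uniform convergence, and they propose structured prediction, where there are exponentially many labels, as a next step.

With many labels, however, uniform convergence is a real restriction. Some classes are easy to learn and do not have it [3, 4]. One might therefore expect a better algorithm to remove the assumption, and a better analysis to remove the constant factor. *This paper asks, for each hypothesis class, how close any algorithm can come to the value of the game.*

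Both expectations turn out to be wrong.

- Without uniform convergence, no algorithm comes within any constant factor of the value. With uniform convergence, the factor $3/2$ is always achievable.
- Reaching the value itself requires a strictly stronger condition, which we identify. Every class that fails it loses a factor of at least $5/4$.
- Unlabeled data withheld from the labeler can take the place of uniform convergence.

The last effect has no counterpart in supervised learning, where unlabeled examples can be obtained by discarding labels and so cannot change what is learnable.

**Related Work:** Learnability and uniform convergence were separated for general losses in [2], and for multiclass classification by Daniely et al. [3]. Multiclass learnability is characterized by the DS dimension [4, 5], which also determines the realizable sample complexity [6]. Natarajan's graph dimension [14] governs the *worst* empirical risk minimizer [3], which chooses a hypothesis that deviates on unseen points. Our labelers borrow this idea, but they must defeat every algorithm.

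The closest positive result is due to Blanc [7]. For binary classes, he attains the optimal error under adaptive label noise by applying the minimax theorem to majority votes. Our factor-1 upper bound follows the same plan. He also shows that trustworthy unlabeled data lowers the optimal error under nasty noise of rate $\eta$ from $3\eta/2$ to $\eta$, by detecting distribution shift. In our setting such data changes learnability itself. Balsubramani and Freund [8] solve a related transductive game.

Blanc and Valiant [9] reduce adaptive adversaries to oblivious ones. The overhead grows with the number of possible corruptions of an example, and hence here with the number of labels. Lechner et al. [10] separate the two kinds of adversary in distribution learning, and Larsen et al. [11] study adversaries that insert correctly labeled examples. None of these works classifies the hypothesis classes that tolerate an adversarial labeler.

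## 2 Learning Framework

Let $\mathcal X$ and $\mathcal Y$ be countable sets of examples and labels, and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ have at least two members. Training examples $\hat{\mathbf x}\sim\mathcal D^m$ have labels $\hat{\mathbf y}=h^*(\hat{\mathbf x})$ for an unknown target $h^*\in\mathcal H$. We write $\hat{\mathcal D}$ for the empirical distribution of $\hat{\mathbf x}$.

Let $\Delta$ be the set of distributions on $\mathcal Y$, so that $\Delta^m$ is the set of soft labelings. A possibly randomized *labeler*, who knows $\mathcal D$, $h^*$ and $\hat{\mathbf x}$, chooses a *label regularization function* $R:\Delta^m\to[0,\infty]$ with $R(\hat{\mathbf y})<\infty$. The learner receives $(\hat{\mathbf x},R)$.

The learner outputs a randomized predictor, given by weights $f(x,y)\ge0$ with $\sum_y f(x,y)\le1$. Missing mass counts as error, and may be assigned to any label. Define

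$$\mathrm{err}_{\mathcal D}(f,h)=E_{x\sim\mathcal D}[1-f(x,h(x))],\qquad \widehat{\mathrm{err}}(f,h)=\mathrm{err}_{\hat{\mathcal D}}(f,h).$$

For $\mathbf p\in\Delta^m$, let $\widehat{\mathrm{err}}(\mathbf p,h)=\frac1m\sum_i(1-p(i,h(\hat x_i)))$. We regard functions $\mathcal X\to\mathcal Y$ as predictors, and labelings as soft labelings.

Our benchmark is

$$\Gamma=\inf_{\mathbf p\in\Delta^m}\ \sup_{h\in\mathcal H}\Big(\widehat{\mathrm{err}}(\mathbf p,h)-R(h(\hat{\mathbf x}))\Big)+R(\hat{\mathbf y}).\tag{1}$$

Taking $h=h^*$ shows that $\Gamma\ge0$. If $R$ takes only the values $0$ and $\infty$, then $\Gamma$ is the minimax error of labeling the training set. For the 0-1 loss, the bound of [1] restricts $\mathbf p$ to labelings by $\mathcal H$ and takes the supremum over all soft labelings, so it is at least $\Gamma$.

Define

$$\epsilon_m(\alpha)=\inf_{\text{algorithms}}\ \sup_{\mathcal D,\,h^*,\,\text{labeler}}E\big[\mathrm{err}_{\mathcal D}(f,h^*)-\alpha\Gamma\big],\qquad \alpha(\mathcal H)=\inf\{\alpha\ge1:\epsilon_m(\alpha)\to0\},$$

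with $\inf\emptyset=\infty$. Define $\epsilon^u_m$ and $\alpha^u$ in the same way for algorithms that also receive $m$ *withheld* unlabeled examples from $\mathcal D$, which the labeler does not see. Clearly $\epsilon^u_m\le\epsilon_m$ and $\alpha^u(\mathcal H)\le\alpha(\mathcal H)$.

### 2.1 Examples of Labelers

Our upper bounds allow every $R$. Our lower bounds use only three simple kinds, all convex.

A *supervised* labeler sets $R=0$ at $\hat{\mathbf y}$ and $R=\infty$ elsewhere. Then $\Gamma=0$, which shows that $\epsilon^u_m(\alpha)\ge0$.

An *ambiguous* labeler reveals candidate sets $\hat Y_i\ni\hat y_i$. Here $R=0$ on soft labelings supported on these sets, and $R=\infty$ elsewhere. This labeler never lies. A point mass $\mathcal D$ with two realizable candidates forces error $1/2=\Gamma$, so no factor below 1 is possible.

A *suggesting* labeler proposes the labeling $g(\hat{\mathbf x})$ for some $g\in\mathcal H$ and sets $R(\mathbf q)=\widehat{\mathrm{err}}(\mathbf q,g)$. Taking $\mathbf p=g(\hat{\mathbf x})$ shows that $\Gamma$ is at most the fraction of wrong suggestions. The same is true of the bound of [1].

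## 3 Upper and Lower Bounds

**Definition 1.** *Let $\mathrm{Ag}(h,h')=\{x:h(x)=h'(x)\}$. The graph dimension and the agreement dimension of $\mathcal H$ are*

$$d_G=\sup_{h\in\mathcal H}\mathrm{VC}\{\mathrm{Ag}(h,h'):h'\in\mathcal H\},\qquad d_A=\mathrm{VC}\{\mathrm{Ag}(h,h'):h,h'\in\mathcal H\}.$$

We have $1\le d_G\le d_A$. For binary labels, $d_A$ is the VC dimension of the symmetric difference class used in domain adaptation [15].

The usual definition of $d_G$ allows a reference function outside $\mathcal H$. This makes no difference, since some member of $\mathcal H$ agrees with that function on the whole shattered set. Thus $d_G$ is the VC dimension of the 0-1 loss class, and distribution-free uniform convergence holds exactly when $d_G<\infty$ [3]. Such classes are PAC learnable. The PAC learnable classes are exactly those of finite DS dimension [5].

Two classes on $\mathcal X=\mathbb N$, both indexed by finite sets $C$, separate these conditions.

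- The *Cantor class* [3] has $h_C(x)=C$ for $x\in C$ and $h_C(x)=*$ otherwise. It is PAC learnable, but $d_G=\infty$.
- The *twin class* contains $h_C\equiv(C,0)$ and the function $h'_C$ that equals $(C,0)$ on $C$ and $(C,1)$ elsewhere. It has $d_G=1$ and $d_A=\infty$.

Here is our main result. All theorems are proved in the supplement.

**Theorem 1.** *Every class $\mathcal H$ obeys the following table.*

| Class | $\alpha(\mathcal H)$ | $\alpha^u(\mathcal H)$ |
|---|---|---|
| $d_A<\infty$ | $1$ | $1$ |
| $d_G<\infty$ and $d_A=\infty$ | in $[5/4,\,3/2]$ | in $[5/4,\,3/2]$ |
| PAC learnable and $d_G=\infty$ | $\infty$ | in $[2,\,4]$ |
| not PAC learnable | $\infty$ | $\infty$ |

The table follows from finite-sample bounds. We begin with the upper bounds.

**Theorem 2.** *Let $(\alpha,d)$ be $(1,d_A)$ or $(3/2,d_G)$. Suppose $d\le m$, and let $\lambda=\frac dm\ln\frac{em}d$. With probability at least $1-\delta$, simultaneously for all $R$, the output of Algorithm 1 satisfies*

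$$\mathrm{err}_{\mathcal D}(f,h^*)\le\alpha\Gamma+13\lambda^{1/6}+\sqrt{\ln(1/\delta)/(2m)}.$$

*Moreover, $\epsilon_m(\alpha)\le13\lambda^{1/6}$.*

We have not optimized the exponent. The next theorem shows that uniform convergence cannot be dispensed with.

**Theorem 3.** *(a) If $\alpha\ge1$ and $m\le d_G/4$, then $\epsilon_m(\alpha)\ge1/(16\alpha+8)$, even for suggesting labelers.*

*(b) If $1\le\alpha<2$ and $m\le(2-\alpha)d_G/10$, then $\epsilon_m(\alpha)\ge(2-\alpha)^2/64$, even for ambiguous labelers with at most two candidates per example.*

Part (a) remains true with the larger bound of [1] in place of $\Gamma$, so it is a converse to Theorem 1 of that paper. The failure is severe. Suppose $d_G=\infty$, and an algorithm has vanishing error whenever all suggestions are right. The proof shows that an $\eta$ fraction of wrong suggestions, on average, can drive its error to $1-\eta-o(1)$.

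Part (b) shows that uniform convergence matters even when the labeler never lies. Against ambiguous labelers, a factor below 2 is achievable if and only if $d_G<\infty$.

The remaining lower bounds hold even if the learner knows $\mathcal D$.

**Theorem 4.** *(a) Let $1\le\alpha<5/4$, and let $N$ be an integer with $d_G\le N\le d_A$. Even for ambiguous labelers with at most three candidates per example,*

$$\epsilon^u_m(\alpha)\ge\frac58-\frac\alpha2-\frac{7m}N-15\sqrt{\frac{2d_G\ln(eN/d_G)}m}.$$

*(b) If $d_G=\infty$, then $\epsilon_m^u(\alpha)\ge(2-\alpha)/4$ for all $m$.*

If $\mathcal H$ is PAC learnable, fix a deterministic supervised learner that uses $n_0$ examples and has expected error at most $1/3$ on every realizable distribution.

**Theorem 5.** *If $\mathcal H$ is PAC learnable, then Algorithm 2 achieves $\epsilon^u_m(4)=O\big(\sqrt{n_0/m}\,\ln(2m)\big)$.*

The constants $5/4$ and $3/2$ are sharp, as is the constant 2 in Theorem 3(b).

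**Theorem 6.** *(a) The twin class has $\alpha(\mathcal H)=\alpha^u(\mathcal H)=5/4$.*

*(b) For every even $t\ge4$, some class with $d_G\le2^t$ has $\alpha^u(\mathcal H)\ge3/2-1/t$.*

*(c) The Cantor class admits factor 2 against ambiguous labelers.*

Finally, the losses in Theorems 3(b) and 4(a) are caused by the labeler's view of the whole sample.

**Proposition 7.** *Suppose $\mathcal H$ is PAC learnable. Against ambiguous labelers for which the pairs $(\hat x_i,\hat Y_i)$ are i.i.d. and $|\hat Y_i|$ is at most a constant $s$, factor 1 is achievable.*

## 4 Algorithms

Both algorithms first find a soft labeling $\mathbf p$ within $1/m$ of the infimum in (1). It satisfies

$$\widehat{\mathrm{err}}(\mathbf p,h^*)\le\Gamma+1/m.\tag{2}$$

They differ in how they extend $\mathbf p$ to new examples. We make no claim about running time.

For a tuple $\mathbf h=(h_1,\dots,h_t)$, let $v(x,y)$ be the fraction of indices $j$ with $h_j(x)=y$. We use two voting rules. The *plurality vote* $f^1_{\mathbf h}$ predicts $h_j(x)$ for the least $j$ maximizing $v(x,h_j(x))$. The *share vote* is

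$$f^{3/2}_{\mathbf h}(x,y)=\psi(v(x,y)),\qquad\psi(u)=\max\Big\{0,\ \frac32-\frac1{2u}\Big\},\quad\psi(0)=0.$$

These weights sum to at most 1. Indeed, $\psi\le1$, and at most two labels have shares above $1/3$. For two such shares $u,u'$, we have $\psi(u)+\psi(u')\le3-2/(u+u')\le1$.

Under the share vote, the weight of the true label depends only on which voters are right. Under plurality it also depends on whether the wrong voters agree with each other. This is why the two rules are governed by $d_G$ and $d_A$ respectively.

**Lemma 1.** *Let $\mathcal G\subseteq\mathcal Y^{\mathcal X}$ be nonempty, $\mathbf p\in\Delta^m$, $t\ge1$ and $\alpha\in\{1,3/2\}$. Some finite convex combination $f$ of the votes $f^\alpha_{\mathbf h}$, $\mathbf h\in\mathcal G^t$, satisfies*

$$\widehat{\mathrm{err}}(f,h)\le\alpha\,\widehat{\mathrm{err}}(\mathbf p,h)+5/\sqrt t\quad\text{for all }h\in\mathcal G.$$

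---
**Algorithm 1** VOTE

1. **Given:** $\alpha$ and $\lambda$ as in Theorem 2.
2. Find $\mathbf p$ within $1/m$ of the infimum in (1).
3. **Return:** The predictor of Lemma 1, with $\mathcal G=\mathcal H$ and $t=\lceil\lambda^{-1/3}\rceil$.
---

The second algorithm rests on sample compression. The next lemma is the boosting argument of David, Moran and Yehudayoff [12].

**Lemma 2.** *Suppose $\mathcal H$ is PAC learnable, and let $\kappa=n_0\lceil18\ln(2m)\rceil$. There is a map $\mathrm{Rec}:(\mathcal X\times\mathcal Y)^\kappa\to\mathcal Y^{\mathcal X}$ with the following property. For every nonempty realizable sample of size at most $m$, some $\kappa$-tuple of its elements is mapped to a function that is correct on the whole sample.*

The algorithm uses the withheld examples to discard explanations that work only on the training set. Let $\mathcal U$ be their empirical distribution.

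---
**Algorithm 2** SCREEN

1. **Given:** $\gamma=2\kappa/m+\sqrt{(2\kappa\ln m+\ln(2m))/(2m)}$.
2. Find $\mathbf p$ as in Algorithm 1, and draw $\tilde y_i\sim p(i,\cdot)$ for each $i$.
3. For $I\in[m]^\kappa$, let $f_I=\mathrm{Rec}((\hat x_i,\tilde y_i)_{i\in I})$.
4. Call $J\subseteq[m]$ *coherent* if $(\hat x_i,\tilde y_i)_{i\in J}$ is realizable and $\mathrm{err}_{\mathcal U}(f_I,f_{I'})\le\widehat{\mathrm{err}}(f_I,f_{I'})+2\gamma$ for all $I,I'\in J^\kappa$. Find a largest coherent $J$.
5. **Return:** An $f_I$ with $I\in J^\kappa$ that agrees with $\tilde{\mathbf y}$ on $J$, or any predictor if $J=\emptyset$.
---

## 5 Consequences for Structured Prediction

With a fixed finite label set, only the first and last rows of Theorem 1 occur, and the distinctions appear in the sample complexity. Let $m(\alpha,\epsilon)$ be the least $m_0\ge1$ such that $\epsilon_m(\alpha)\le\epsilon$ for all $m\ge m_0$.

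**Corollary 8.** *Fix $\alpha$, and fix $\epsilon>0$ small enough in terms of $\alpha$. For every class, $m(\alpha,\epsilon)=\Theta(d_A)$ if $1\le\alpha<5/4$, and $m(\alpha,\epsilon)=\Theta(d_G)$ if $\alpha\ge3/2$. The constants depend only on $\alpha$ and $\epsilon$.*

Now consider the model of [1]. There are $k$ labels and a feature map $\boldsymbol\phi(x,y)\in\mathbb R^d$. Let $\mathcal H$ consist of the classifiers $x\mapsto\arg\max_y\boldsymbol\theta^T\boldsymbol\phi(x,y)$ that have no ties.

**Corollary 9.** *Fix any $\alpha\ge1$ and a small enough $\epsilon>0$, and let $d,k\ge3$. The largest value of $m(\alpha,\epsilon)$ over feature maps is $\Theta(d\log k)$. With withheld data, $O(d\log^2d)$ examples suffice for factor 4 and excess $\epsilon$, whatever the value of $k$.*

When labels are sequences, $\log k$ is proportional to their length. Supervised learning avoids this cost [4]. An adversarial labeler imposes it on every algorithm, and withheld unlabeled data removes it again.

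## 6 Future Work

We have not determined the best universal factor with withheld data, which lies between 2 and 4. We also do not know which values in $[5/4,3/2]$ occur. Our results assume a target in $\mathcal H$ and the 0-1 loss, and a similar classification for noisy targets or for losses that decompose over a structure would be useful. Finally, it is open whether Algorithm 2 has an efficient counterpart for linear classes.

## References

[1] U. Syed and B. Taskar. Semi-supervised learning with adversarially missing label information. *NIPS*, 2010.

[2] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 11, 2010.

[3] A. Daniely, S. Sabato, S. Ben-David, and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *JMLR*, 16, 2015.

[4] A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.

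[5] N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff. A characterization of multiclass learnability. *FOCS*, 2022.

[6] C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

[7] G. Blanc. Robust learning with optimal error. arXiv:2604.02555, 2026.

[8] A. Balsubramani and Y. Freund. Optimally combining classifiers using unlabeled data. *COLT*, 2015.

[9] G. Blanc and G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548, 2024.

[10] T. Lechner, A. Bie, and G. Kamath. On the learnability of distribution classes with adaptive adversaries. arXiv:2509.05137, 2025.

[11] K. G. Larsen, C. Pabbaraju, and A. Shetty. Learning with monotone adversarial corruptions. arXiv:2601.02193, 2026.

[12] O. David, S. Moran, and A. Yehudayoff. Supervised learning through the lens of compression. *NIPS*, 2016.

[13] N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

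[14] B. K. Natarajan. On learning sets and functions. *Machine Learning*, 4, 1989.

[15] S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, and J. W. Vaughan. A theory of learning from different domains. *Machine Learning*, 79, 2010.

[16] D. Haussler and P. Long. A generalization of Sauer's lemma. *Journal of Combinatorial Theory A*, 71, 1995.

[17] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8, 1958.

# Supplement

We use Sauer's lemma in the following form: a set family of VC dimension at most $d$ has at most $(en/d)^d$ traces on $n\ge d\ge1$ points.

Each lower bound constructs a joint law of $(\mathcal D,h^*,\hat{\mathbf x},R)$ under which $\hat{\mathbf x}\sim\mathcal D^m$ conditionally on $(\mathcal D,h^*)$. The labeler draws $R$ from its conditional law given the other three variables. The worst-case excess of an algorithm is at least its average excess under such a law.

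## A Proofs of Lemma 1 and Theorem 2

**Proof of Lemma 1.** Work in the Hilbert space of square-summable arrays on $[m]\times\mathcal Y$, with $\langle a,b\rangle=\frac1m\sum_{i,y}a(i,y)b(i,y)$. Soft labelings, and predictors restricted to $\hat{\mathbf x}$, have norm at most 1. Let $\mathcal K$ be the closed convex hull of $\{h(\hat{\mathbf x}):h\in\mathcal G\}$, which is weakly compact. For $f$ in the convex hull of the votes and $\mathbf q\in\mathcal K$, put

$$\Phi(f,\mathbf q)=1-\langle f,\mathbf q\rangle-\alpha(1-\langle\mathbf p,\mathbf q\rangle).$$

First let $\mathbf q$ be a finite convex combination of labelings $h(\hat{\mathbf x})$, and draw $h_1,\dots,h_t$ independently with its weights. Fix $i$. Let $u=\max_yq(i,y)$ and $\zeta=\|v(\hat x_i,\cdot)-q(i,\cdot)\|_2$. Then $E\zeta^2\le1/t$.

The plurality label has $q(i,\cdot)$-mass at least $u-2\zeta$. For the share vote, $\psi$ is $\frac92$-Lipschitz, so

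$$\sum_yq(i,y)\,\psi(v(\hat x_i,y))\ge u\psi(u)-\tfrac92\zeta\ge1-\tfrac32(1-u)-\tfrac92\zeta.$$

Also $\sum_yp(i,y)q(i,y)\le u$. Averaging over $i$ gives $E\,\Phi(f^\alpha_{\mathbf h},\mathbf q)\le\frac9{2\sqrt t}$ for both rules.

Since $\Phi$ is Lipschitz in $\mathbf q$ uniformly in $f$, we get $\inf_f\Phi(f,\mathbf q)\le\frac9{2\sqrt t}$ for every $\mathbf q\in\mathcal K$. Both domains are convex, $\mathcal K$ is weakly compact, and $\Phi$ is affine and weakly continuous in each argument. Sion's minimax theorem [17] therefore gives $\inf_f\max_{\mathbf q}\Phi\le\frac9{2\sqrt t}<\frac5{\sqrt t}$. ∎

**Proof of Theorem 2.** Fix $h^*$. The value $f^{3/2}_{\mathbf h}(x,h^*(x))$ is a fixed function of the memberships of $x$ in the $t$ sets $\mathrm{Ag}(h^*,h_j)$. The value $f^1_{\mathbf h}(x,h^*(x))$ is a fixed function of its memberships in the $\binom{t+1}2\le t^2$ agreement sets among $h^*,h_1,\dots,h_t$. In either case, Sauer's lemma bounds the number of loss vectors on $m$ points by $(em/d)^{dt^2}$.

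Let $Z=\sup_{\mathbf h}\big(\mathrm{err}_{\mathcal D}(f^\alpha_{\mathbf h},h^*)-\widehat{\mathrm{err}}(f^\alpha_{\mathbf h},h^*)\big)$. Symmetrization and Massart's finite class lemma give $EZ\le2\sqrt{2t^2\lambda}\le3t\sqrt\lambda$. The deviation of a convex combination of votes is also at most $Z$. By Lemma 1 and (2), for every $R$,

$$\mathrm{err}_{\mathcal D}(f,h^*)\le\alpha\Gamma+2/m+5/\sqrt t+Z.$$

Since $1/m\le\lambda\le1$ and $\lambda^{-1/3}\le t\le2\lambda^{-1/3}$, the last three terms have total expectation at most $(2+5+6)\lambda^{1/6}$. McDiarmid's inequality for $Z$ gives the high-probability statement. ∎

## B Proof of Theorem 3

Let $2n\le d_G$. There are $h_0\in\mathcal H$ and distinct points $x_{j,b}$, for $j\in[n]$ and $b\in\{0,1\}$, that are shattered by the sets $\mathrm{Ag}(h_0,\cdot)$. For $\sigma\in\{0,1\}^n$, choose $h_\sigma\in\mathcal H$ that differs from $h_0$ at every $x_{j,\sigma_j}$ and agrees with it at every $x_{j,1-\sigma_j}$. Let $\mathcal D_\sigma$ put mass $\eta/n$ on each $x_{j,\sigma_j}$ and mass $(1-\eta)/n$ on each $x_{j,1-\sigma_j}$.

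Draw $\sigma$ uniformly, and then $\hat{\mathbf x}\sim\mathcal D_\sigma^m$. Let $V$ be the set of $j$ for which neither $x_{j,0}$ nor $x_{j,1}$ is sampled, so $|V|\ge n-m$. Obtain $\sigma'$ by flipping $\sigma$ on $V$. The map $(\sigma,\hat{\mathbf x})\mapsto(\sigma',\hat{\mathbf x})$ is an involution, and $\mathcal D_\sigma^m(\hat{\mathbf x})=\mathcal D_{\sigma'}^m(\hat{\mathbf x})$. Hence $\sigma'$ is uniform, and $\hat{\mathbf x}\sim\mathcal D_{\sigma'}^m$ given $\sigma'$.

Let $R$ be a function of $(\sigma,\hat{\mathbf x})$, specified below. Two valid scenarios then give the learner the same input.

- In scenario I, the distribution is $\mathcal D_\sigma$ and the target is $h_\sigma$.
- In scenario II, the distribution is $\mathcal D_{\sigma'}$ and the target is $h_0$.

For $j\in V$, the point $x=x_{j,\sigma_j}$ has mass $\eta/n$ in scenario I and $(1-\eta)/n$ in scenario II. Moreover $f(x,h_\sigma(x))+f(x,h_0(x))\le1$. So the errors of any predictor satisfy

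$$(1-\eta)\,\mathrm{err}_{\rm I}+\eta\,\mathrm{err}_{\rm II}\ge\eta(1-\eta)(1-m/n).\tag{3}$$

We average the scenarios with weights $1-\eta$ and $\eta$. Let $\hat\eta=\widehat{\mathrm{err}}(h_\sigma,h_0)$, so $E\hat\eta=\eta$.

(a) The labeler suggests $h_\sigma(\hat{\mathbf x})$. By Section 2.1, both $\Gamma$ and the bound of [1] are $0$ in scenario I and at most $\hat\eta$ in scenario II. Take $n=2m$ and $\eta=1/(4\alpha+2)$. By (3), the average excess is at least

$$\eta(1-\eta)/2-\alpha\eta^2=\eta/4=1/(16\alpha+8).$$

(b) The labeler reveals $\hat Y_i=\{h_0(\hat x_i),h_\sigma(\hat x_i)\}$. Taking $p(i,\cdot)$ uniform on $\hat Y_i$ gives $\Gamma\le\hat\eta/2$ in both scenarios. Put $\beta=1-\alpha/2$, $\eta=\beta/4$ and $n=\lceil2m/\beta\rceil$. Then $2n\le10m/(2-\alpha)\le d_G$. The average excess is at least

$$\eta\big[(1-\eta)(1-m/n)-\alpha/2\big]\ge\eta(\beta-\eta-\beta/2)=(2-\alpha)^2/64.\qquad∎$$

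## C Proof of Theorem 4

Both parts use the following coupling. Let $\mathcal D$ be uniform on a set $T$ of size $N$. Draw $\hat{\mathbf x}\sim\mathcal D^m$, and let $S$ be the set of sampled points. Independently draw a uniform subset $A\subseteq T$, and put

$$B=A\,\triangle\,S.$$

Given $\hat{\mathbf x}$, the set $B$ is uniform. So *each of $A$ and $B$ is separately independent of the sample*, although they are complementary on $S$ and equal elsewhere. Since $\mathcal D$ is fixed, withheld examples carry no information.

**Proof of (a).** Let $T$ be shattered by agreement sets. For each $C\subseteq T$, fix $h_C,h'_C\in\mathcal H$ with $\mathrm{Ag}(h_C,h'_C)\cap T=C$, and let $L_C(x)=\{h_C(x),h'_C(x)\}$.

Choose the target uniformly among $h_A,h'_A,h_B,h'_B$. It is independent of $\hat{\mathbf x}$. The labeler reveals $\hat Y_i=L_A(\hat x_i)\cup L_B(\hat x_i)$. This set has at most three elements, because $\hat x_i$ lies in $A$ or in $B$.

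Put $\Lambda=2d_G\ln(eN/d_G)\ge2$. We may assume $\Lambda\le m$, since otherwise the claim is trivial.

*Step 1: the two pairs rarely share a label.* Let $W=\{x\in T:L_A(x)\cap L_B(x)\ne\emptyset\}$. Condition on $A$, fix $h\in\{h_A,h'_A\}$, and let

$$Q=\mathrm{Ag}(h,h_B)\cap T,\qquad Q'=\mathrm{Ag}(h,h'_B)\cap T.$$

By Sauer's lemma, $(Q,Q')$ has at most $e^\Lambda$ possible values. A point of $Q\cup Q'$ lies in $B$ exactly when it lies in $Q\cap Q'$. Hence the value of $(Q,Q')$ determines $S\cap(Q\cup Q')$, which has at most $m$ points.

A given value can therefore occur only if the sample avoids a fixed set of mass at least $\mathcal D(Q\cup Q')-m/N$. Its probability is at most $\exp\big(-m(\mathcal D(Q\cup Q')-m/N)\big)$. Summing over values,

$$E\exp\big(m(\mathcal D(Q\cup Q')-m/N)\big)\le e^\Lambda.$$

By Jensen's inequality, $E\,\mathcal D(Q\cup Q')\le m/N+\Lambda/m$. The set $W$ is the union of $Q\cup Q'$ over the two choices of $h$, so

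$$E\,\mathcal D(W)\le2m/N+2\Lambda/m.\tag{4}$$

*Step 2: the error is at least about $5/8$.* The learner's input does not depend on which of the four targets was chosen. Let $x\in T\setminus(S\cup W)$. If $x\in A$, the targets give two distinct labels, twice each, so the average error at $x$ is at least $1/2$. If $x\notin A$, they give four distinct labels, and the average error is at least $3/4$. Thus

$$E\,\mathrm{err}_{\mathcal D}(f,h^*)\ge5/8-m/N-E\,\mathcal D(W).\tag{5}$$

*Step 3: the benchmark is at most about $1/2$.* Here we must control every hypothesis consistent with the candidate sets. For $h\in\mathcal H$, let $U_C(h)=\{x\in T:h(x)\in L_C(x)\}$. For fixed $C$ this is a union of agreement sets with two fixed hypotheses, so it takes at most $e^\Lambda$ values.

Let $\xi$ be the largest value of $|\hat{\mathcal D}-\mathcal D|$ on the sets $U_C(h)$ and $U_C(h)\cap C$, over $h\in\mathcal H$ and $C\in\{A,B\}$. Condition on $A$ and on $B$ separately, and apply the maximal form of Hoeffding's inequality. This gives

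$$E\xi\le2\sqrt{\ln(4e^\Lambda)/(2m)}\le2\sqrt{\Lambda/m}.$$

Let $\mathbf p$ give $\hat x_i$ the unique label in $L_A(\hat x_i)$ if $\hat x_i\in A$, and the unique label in $L_B(\hat x_i)$ otherwise. Let $h$ be consistent with the candidate sets, and write $U=U_A(h)$ and $U'=U_B(h)$. Then $S\subseteq U\cup U'$, so $\mathcal D(U)+\mathcal D(U')\ge1-2\xi$. Also $U\cap U'\subseteq W$, so $\mathcal D(U\cup U')\ge1-2\xi-\mathcal D(W)$. Therefore

$$\begin{aligned}1-\widehat{\mathrm{err}}(\mathbf p,h)&=\hat{\mathcal D}(U\cap A)+\hat{\mathcal D}(U'\cap B)\\&\ge\mathcal D(U\cap A)+\mathcal D(U'\cap A)-m/N-2\xi\\&\ge\mathcal D(A)-\mathcal D(W)-m/N-4\xi.\end{aligned}$$

It follows that $E\Gamma\le1/2+E\,\mathcal D(W)+m/N+4E\xi$. Combining this with (4), (5) and $\alpha\le5/4$, the average excess is at least

$$\frac58-\frac\alpha2-\frac94\Big(\frac{3m}N+\frac{2\Lambda}m\Big)-10\sqrt{\frac\Lambda m}\ \ge\ \frac58-\frac\alpha2-\frac{7m}N-15\sqrt{\frac\Lambda m}.\qquad∎$$

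**Proof of (b).** Choose $h_0\in\mathcal H$ and $T$ so that for each $C\subseteq T$ some $g_C\in\mathcal H$ differs from $h_0$, within $T$, exactly on $C$. Choose the target uniformly between $g_A$ and $g_{T\setminus B}$. The labeler suggests $g_A(\hat{\mathbf x})$.

The set $T\setminus B$ equals $A$ on $S$ and is complementary to $A$ elsewhere. So the two targets differ on all of $T\setminus S$, and the two errors sum to at least $1-m/N$. For the first target $\Gamma=0$. For the second, $\Gamma\le\hat{\mathcal D}(A)$, which has mean $1/2$. The average excess is at least $(1-m/N-\alpha/2)/2$. Let $N\to\infty$. ∎

## D Proofs of Lemma 2, Theorem 5 and Proposition 7

**Proof of Lemma 2.** For every distribution on the sample, some $n_0$-tuple from the sample makes the supervised learner err with probability at most $1/3$. By the minimax theorem, there is a distribution on tuples under which each sample point is mislabeled with probability at most $1/3$.

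Draw $\tau=\lceil18\ln(2m)\rceil$ tuples independently from this distribution. By Hoeffding's inequality, a given point is mislabeled by at least half of the $\tau$ outputs with probability at most $e^{-\tau/18}\le1/(2m)$. So some draw has a correct strict majority at every point. Let $\mathrm{Rec}$ split its input into $\tau$ blocks, run the learner on each, and take the plurality. ∎

We also need the compression bound of [13].

**Lemma 3.** *Let $Z_1,\dots,Z_m$ be i.i.d., where $Z_i$ includes $\hat x_i$. Consider $M$ functions $F:\mathcal X\to[0,1]$, each computed by a fixed rule from the $Z_i$ at a fixed set of at most $r$ indices. With probability at least $1-1/m$, all of them satisfy*

$$|E_{\mathcal D}F-E_{\hat{\mathcal D}}F|\le r/m+\sqrt{\ln(2mM)/(2m)}.$$

*Proof.* Condition on the data that determine $F$. Those indices contribute at most $r/m$. Apply Hoeffding's inequality to the others, and take a union bound. ∎

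**Proof of Theorem 5.** Define $f^*_I$ like $f_I$, but from the true labels. With probability at least $1-3/m$, the following hold for all $I,I'\in[m]^\kappa$:

1. $|\mathrm{err}_{\mathcal D}(f^*_I,f^*_{I'})-\widehat{\mathrm{err}}(f^*_I,f^*_{I'})|\le\gamma$.
2. $|\mathrm{err}_{\mathcal D}(f^*_I,h^*)-\widehat{\mathrm{err}}(f^*_I,h^*)|\le\gamma$.
3. $|\mathrm{err}_{\mathcal D}(f_I,f_{I'})-\mathrm{err}_{\mathcal U}(f_I,f_{I'})|\le\gamma$.

The first two follow from Lemma 3. The third follows from Hoeffding's inequality and a union bound, because the withheld examples are independent of $(\hat{\mathbf x},\tilde{\mathbf y})$.

Let $J^*=\{i:\tilde y_i=\hat y_i\}$ and $\eta=1-|J^*|/m$. We claim that on this event the output $f_I$ has error at most $4\eta+4\gamma$. We may assume $\eta<1/2$.

The starred and unstarred functions coincide on tuples from $J^*$. So $J^*$ is coherent, by items 1 and 3. Hence $|J|\ge|J^*|$ and $|J\cap J^*|\ge(1-2\eta)m>0$.

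By Lemma 2, some $I'\in(J\cap J^*)^\kappa$ gives a function $f_{I'}=f^*_{I'}$ that is correct on $J\cap J^*$. On those indices $f_I$, $f_{I'}$ and $h^*$ all agree. Coherence of $J$ and item 3 give $\mathrm{err}_{\mathcal D}(f_I,f_{I'})\le2\eta+3\gamma$. Item 2 gives $\mathrm{err}_{\mathcal D}(f_{I'},h^*)\le2\eta+\gamma$. The triangle inequality proves the claim.

By (2), the conditional mean of $\eta$ given $(\hat{\mathbf x},R)$ is at most $\Gamma+1/m$. Thus $\epsilon^u_m(4)\le\min\{1,\,4\gamma+7/m\}$, which has the stated order. ∎

**Proof of Proposition 7.** Let $\mathcal G$ consist of the outputs of $\mathrm{Rec}$ on all $\kappa$-tuples of pairs $(\hat x_i,y)$ with $y\in\hat Y_i$. By Lemma 2, some member of $\mathcal G$ agrees with $h^*$ on $\hat{\mathbf x}$. Apply Lemma 1 to $\mathcal G$ with $\alpha=1$, $t=\lceil\sqrt m\,\rceil$ and $\mathbf p$ as in (2). The resulting predictor has $\widehat{\mathrm{err}}(f,h^*)\le\Gamma+1/m+5/\sqrt t$.

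Each vote is specified by $t\kappa$ indices and a choice of one candidate at each. Lemma 3 applies with $Z_i=(\hat x_i,\hat Y_i)$, $r=t\kappa$ and $M=(ms)^{t\kappa}$. The deviation tends to zero for all votes at once, and hence for $f$. ∎

## E Proof of Theorem 6

**(a)** Theorem 4(a) with $N=m^2$ gives the lower bound. For the upper bound, take $\mathbf p$ as in (2). For each finite $C$, let $P_C$ be the average mass that $\mathbf p$ gives to the labels $(C,0)$ and $(C,1)$ together. Then $\sum_CP_C\le1$. Our predictor gives the pair $h_C,h'_C$ the total weight $\omega(P_C)$, where

$$\omega(P)=\max\Big\{0,\ \frac{5P-1}{2(1+P)}\Big\}.$$

The function $\omega$ is increasing and concave on $[1/5,1]$. If $r\ge1$ sets have $P_C>1/5$, the weights sum to at most $r\,\omega(1/r)=\frac{r(5-r)}{2(r+1)}$. This is at most 1 because $(r-1)(r-2)\ge0$.

It remains to split each weight. Fix $C$, and write $P=P_C$, $w=\omega(P)$, $a=\hat{\mathcal D}(C)$ and $c=\min\{a,P\}$. Let $z=1-\widehat{\mathrm{err}}(\mathbf p,h_C)$ and $z'=1-\widehat{\mathrm{err}}(\mathbf p,h'_C)$. Then $z,z'\le P$. Also $z+z'\le P+c$, since only mass on $(C,0)$ at points of $C$ counts toward both.

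We need accuracies at least $b=(5z-1)/4$ and $b'=(5z'-1)/4$. These satisfy $b,b'\le w$ and, since $w\le1$,

$$b+b'\le\frac{5P-1}2-\frac54(P-c)\le w(1+P)-w(P-c)\le w(1+a).$$

Splitting $w$ between $h_C$ and $h'_C$ yields every pair of empirical accuracies on the segment from $(w,aw)$ to $(aw,w)$. Choose the point with first coordinate $\max\{b,aw\}$. Its second coordinate is $\min\{w(1+a)-b,\,w\}\ge b'$.

So $\widehat{\mathrm{err}}(f,h)\le\frac54\widehat{\mathrm{err}}(\mathbf p,h)$ for all $h\in\mathcal H$. If $h^*\in\{h_C,h'_C\}$, the true and empirical errors of $f$ differ by at most $|\mathcal D(C)-\hat{\mathcal D}(C)|$. This has mean at most $1/(2\sqrt m)$.

**(b)** Let $\mathcal X=\mathbb N$. A hypothesis is given by a partition of $\mathbb N$ into at most $2^t$ cells, all but one finite, with each cell tagged by a subset of $[t]$. It labels $x$ with the pair consisting of the cell of $x$ and that cell's tag. Every set $\mathrm{Ag}(h,h')$ is a union of cells of $h$, so $d_G\le2^t$.

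Use the coupling of Section C with $N=m^2$. For each $x\in T$, independently draw a uniform $J_x\subseteq[t]$ of size $t/2$. For $K\subseteq[t]$ of size $t/2$, put

$$E_K=\{x\in A:J_x=K\}\cup\{x\in B:J_x=[t]\setminus K\}.$$

For $r\in[t]$, the sets $E_K$ with $r\in K$ are disjoint. Let $h_r$ have the nonempty ones as cells, each tagged by its $K$, and one more cell, tagged $\{r\}$, containing the rest of $\mathbb N$.

The hypothesis $h_r$ is determined by $(J_x)_{x\in T}$ and the set $A\,\triangle\,\{x\in S:r\notin J_x\}$. This set is uniform given $(J_x)_{x\in T}$ and $\hat{\mathbf x}$. Hence $h_r$ is independent of $\hat{\mathbf x}$. Choose the target uniformly among $h_1,\dots,h_t$. Let $R$ be $0$ on the convex hull of their labelings and $\infty$ elsewhere.

Let $K(x)=J_x$ for $x\in A$, and $K(x)=[t]\setminus J_x$ otherwise. These sets are i.i.d., uniform and independent of $\hat{\mathbf x}$. Every sampled $x$ lies in $E_{K(x)}$, and we let $\mathbf p$ label it $(E_{K(x)},K(x))$. Then $\widehat{\mathrm{err}}(\mathbf p,h_r)=\hat{\mathcal D}\{x:r\notin K(x)\}$. This has mean $1/2$ and variance at most $\frac1{4m}+\frac1{4N}$. So $E\Gamma\le1/2+t/\sqrt{2m}$.

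At an unsampled point of $A$, the targets split equally between two labels. At an unsampled point of $T\setminus A$, they give $t$ distinct labels. So the expected error is at least $\frac34-\frac1{2t}-\frac1m$. Letting $m\to\infty$ gives $\alpha^u(\mathcal H)\ge3/2-1/t$.

**(c)** If exactly one labeling by $\mathcal H$ is consistent with the candidate sets, and it contains a label $C\ne*$, output $h_C$. This output is correct. Otherwise output $h_\emptyset$, whose error on the target $h_C$ is $\mathcal D(C)$.

In the latter case, either $\hat{\mathcal D}(C)=0$ or there is a second consistent labeling. A second labeling differs from $\hat{\mathbf y}$ at every sampled point of $C$. Either way $\Gamma\ge\hat{\mathcal D}(C)/2$. So the error is at most $2\Gamma+|\mathcal D(C)-\hat{\mathcal D}(C)|$. ∎

## F Proofs of Theorem 1 and the Corollaries

**Proof of Theorem 1.** The first row follows from Theorem 2. The second follows from Theorem 2 and from Theorem 4(a) with $N=m^2$. The third follows from Theorems 3(a), 4(b) and 5.

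For the fourth, suppose $\alpha^u(\mathcal H)<\infty$. Against the supervised labeler $\Gamma=0$, so the expected error vanishes uniformly. Withheld examples can be simulated by discarding labels, and predicting a most probable label at most doubles the error. Hence $\mathcal H$ is PAC learnable. ∎

**Proof of Corollary 8.** The upper bounds follow from Theorem 2, since $\epsilon_m(\alpha)$ is nonincreasing in $\alpha$. Theorem 3(a) gives $m(\alpha,\epsilon)\ge d_G/4$ for every $\alpha\ge1$ and $\epsilon<1/(16\alpha+8)$.

Now let $\alpha<5/4$ and $\beta=5/8-\alpha/2$. Apply Theorem 4(a) with $N=\lceil28m/\beta\rceil$. There is a constant $K=K(\alpha)\ge1$ such that $\epsilon_m(\alpha)\ge\beta/2$ whenever $Kd_G\le m\le d_A/K$. If $d_A\ge2K^2d_G$, this gives $m(\alpha,\epsilon)\ge d_A/K$ for $\epsilon<\beta/2$. Otherwise $m(\alpha,\epsilon)\ge d_G/4\ge d_A/(8K^2)$. ∎

**Proof of Corollary 9.** Linear classes have Natarajan dimension at most $d$, and admit $n_0=O(d)$ [4]. The second fact and Theorem 5 give the claim about withheld data.

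A class with $k$ labels and Natarajan dimension at most $d$ has at most $(enk^2/d)^d$ labelings of $n\ge d$ points [16]. If agreement sets shatter $n\ge d$ points, then $2^n\le(enk^2/d)^{2d}$. So $d_A=O(d\log k)$, and Theorem 2 gives the upper bound.

For the lower bound we embed copies of the Cantor class, following [4]. Let $b=\lfloor(d-1)/2\rfloor$, $r=\lfloor\log_2(k-1)\rfloor$ and $\mathcal X=[b]\times[r]$. Use the labels $*$ and $C\subseteq[r]$. Choose distinct unit vectors $v_C\in\mathbb R^2$, and a number $c\in(0,1)$ that exceeds all their pairwise inner products.

Let $\boldsymbol\phi((j,x),*)$ equal $c$ in the first coordinate. If $x\in C$, let $\boldsymbol\phi((j,x),C)$ equal $v_C$ in the $j$th following pair of coordinates. All other entries are zero, including those of unused labels and coordinates.

The parameter $(1,v_{C_1},\dots,v_{C_b})$ has no ties. It predicts $C_j$ at $(j,x)$ if $x\in C_j$, and $*$ otherwise. Hence $d_G\ge br=\Omega(d\log k)$, and Theorem 3(a) applies. ∎
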